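# Continued Fractions and the Size of Linear Reformulations for a Single–Node Flow Model with Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single–node flow model of Goemans in which $P$ items, each with upper bound $d$ and setup time $t$, share a capacity $c$. It is equivalent to the production planning model PIC with nonnegative production and holding costs and arbitrary setup costs. The usual disjunctive reformulation has size $\mathcal O(P^2)$. We show that how far this can be reduced depends on the continued fraction of $t/d$. Let $A$ be the largest partial quotient of $t/d$, truncated in an explicit way to the scale of the instance. We prove that the convex hull always has an extended formulation of size $\mathcal O(PA\log^3P)$. If $c$ is at most a fixed fraction, less than one, of the total requirement $P(t+d)$, we prove that every extended formulation has size $\Omega(PA)$. Thus near–linear size suffices for most integer data, quadratic size is necessary for some, and every intermediate exponent occurs.

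**Keywords:** Mixed integer programming, extended formulations, production planning, fixed charge network flow, setup times, continued fractions

## 1 Introduction

Miller, Nemhauser, and Savelsbergh [2001] analyze a single–period production planning model, called PIC, in which all items have the same demand $d$ and the same setup time $t$:

$$\min\ \sum_{i=1}^P (p^ix^i+q^iy^i+h^is^i)\tag{1}$$

subject to

$$\sum_{i=1}^P x^i+t\sum_{i=1}^P y^i\le c,\tag{2}$$

$$x^i+s^i\ge d,\quad 0\le x^i\le (c-t)y^i,\quad s^i\ge0,\quad y^i\in\{0,1\},\qquad i=1,\dots,P.\tag{3}$$

For costs with $q^i>0$ and $h^i\ge0$, they solve PIC by a linear program (LP) of size $\mathcal O(P^2)$. They conclude by raising the question of more general costs. They also point to a related model of Goemans [1989], whose convex hull had not been described:

$$X^G=\{(x,y):\ (2),\ \ 0\le x^i\le dy^i,\ \ y^i\in\{0,1\},\ i=1,\dots,P\}.$$

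The two questions are connected: optimizing over $X^G$ is the same as solving PIC with $p,h\ge0$ and arbitrary $q$. Setup costs of either sign can arise, for example, when constraints that link PIC to a larger model are dualized.

In this paper we ask how small an LP for this problem can be. We assume throughout that $P\ge2$, $d>0$, and $c>t>0$. The *size* of a formulation is its number of inequalities. The *extension complexity* $\mathrm{xc}(X)$ is the least size of a polyhedron that has $\mathrm{conv}(X)$ as an affine image.

Let $\alpha=t/d$, and let

$$K=\Big\{k\in\mathbb Z:\ \frac{c}{t+d}<k\le\min\Big\{P,\frac ct\Big\}\Big\},\qquad N=|K|.$$

Thus $K$ lists the feasible numbers of setups for which capacity restricts production. A disjunction over $k$, in the manner of Miller et al., gives $\mathrm{xc}(X^G)=\mathcal O(P(N+1))$. We know of no better earlier bound for general data, and of no earlier superlinear lower bound.

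Write $\|z\|$ for the distance from $z$ to the nearest integer, and define

$$A=\max\Big(\{1\}\cup\Big\{\min\Big\{\frac Nu,\ \frac1{u\|u\alpha\|}\Big\}:\ u=1,2,\dots,\ u\alpha\notin\mathbb Z\Big\}\Big).\tag{4}$$

Let $\alpha=[a_0;a_1,a_2,\dots]$, and let $u_j$ be the denominators of its convergents. Up to an additive constant, $A$ is the largest of the numbers $\min\{a_{j+1},N/u_j\}$. Our main result is that

$$\frac{\eta^2}{48}\,PA\ \le\ \mathrm{xc}(X^G)\ \le\ \mathcal O(PA\log^3P).$$

The upper bound holds for all data. The lower bound holds whenever $c\le(1-\eta)P(t+d)$ with $0<\eta<1$. For fixed $\eta$, this determines the extension complexity of each such instance up to logarithmic factors.

For example, let $d=P$, and let $c$ be half of the total requirement. Then size $\mathcal O(P\log^3P)$ suffices if $t=P$, while size $\Omega(P^2)$ is necessary if $t=P+1$. Near–linear size does not require divisibility or small data: it also suffices when $t$ and $d$ are any two consecutive Fibonacci numbers.

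Several lines of earlier work are close to ours. For $t=0$, Padberg, Van Roy, and Wolsey [1985] describe the convex hull by flow cover inequalities. The arithmetic of two coefficients appears in the facet descriptions of Weismantel [1996] for knapsacks with two weights, and of Agra and Constantino [2006] for integer single–node flow sets.

Goemans [2015] uses sorting networks to formulate the permutahedron in size $\mathcal O(P\log P)$. Kaibel and Pashkovich [2011] extend this to reflection groups, and Hojny and Roy [2024] apply sorting networks to lifted cover inequalities. We borrow this tool. It does not apply directly, because an item of $X^G$ has two coordinates and exchanging two items is not a reflection. We combine it with the view of formulations as randomized protocols (Faenza et al. [2015]) and with the standard use of codes to test equality. Our lower bound uses rectangle coverings (Yannakakis [1991], Fiorini et al. [2013]), applied to inequalities modeled on the reverse cover inequalities of Miller et al.

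The paper is organized as follows. Section 2 relates $X^G$ to PIC and describes its extreme points. Section 3 proves the lower bound, and Section 4 proves the upper bound. Section 5 evaluates the bounds for particular and for typical data. Section 6 lists some remaining questions.

## 2 Polyhedral Results for $X^G$

We use three standard facts.

* Extension complexity does not increase on passing to a face or an affine image.
* For nonempty polytopes $Q_j$, we have $\mathrm{xc}(\bigcup_jQ_j)\le\sum_j(\mathrm{xc}(Q_j)+1)$ (Balas [1998]).
* Let $V$ be a finite set with at least two points. Then $\mathrm{xc}(V)$ is the least cardinality of a family of nonnegative functions on $V$ whose conic hull contains every affine function that is nonnegative on $V$ (Yannakakis [1991]).

A *rectangle* of a matrix is a submatrix with only positive entries. Consider any matrix of slacks of valid inequalities at points of a polytope $Q$ of positive dimension. By the third fact, its positive entries can be covered by $\mathrm{xc}(Q)$ rectangles.

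**Proposition 1** *The least size of a polyhedron, in $(x,y,s)$ and additional variables, over which (1) has the same minimum as in PIC for all $p,h\ge0$ and all $q$, is $\mathrm{xc}(X^G)$.*

*Proof:* Let $Z^0=\{(x,y,s):(x,y)\in\mathrm{conv}(X^G),\ s^i=d-x^i\text{ for all }i\}$. If $p,h\ge0$, then PIC has an optimal solution with $x^i+s^i=d$ for all $i$. So any extended formulation of $Z^0$ has the required property.

Conversely, let $Z$ be the projection onto $(x,y,s)$ of a polyhedron with this property. Add the cone $\{(x,0,s):x,s\ge0\}$ to both $Z$ and $Z^0$. The two resulting polyhedra have the same minimum for every linear objective, so they are equal. Minimizing $\sum_i(x^i+s^i)$ now shows that $Z^0$ is a face of $Z$. □

From now on we measure $x$ in units of $d$ and put $b=c/d$. The constraints become $0\le x^i\le y^i$ and

$$\sum_i x^i+\alpha\sum_i y^i\le b.\tag{5}$$

For every integer $k$, define

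$$l_k=\lfloor b-\alpha k\rfloor,\qquad f_k=b-\alpha k-l_k,$$

$$n(k)=(n_0(k),n_1(k),n_2(k))=(P-k,\ k-1-l_k,\ l_k).$$

Note that $n_1(k)$ is strictly increasing in $k$. For $k\in K$ we have $0\le b-\alpha k<k$, and hence $n(k)\ge0$.

An *assignment* $\sigma$ gives each item $i$ a state $\sigma^i\in\{0,1,2,3\}$. For $k\in K$, it is a *$k$–assignment* if $n_e(k)$ items have state $e$ for $e=0,1,2$, and one item has state 3. It then represents the point in which states $0,1,2,3$ stand for

$$(x^i,y^i)=(0,0),\quad(0,1),\quad(1,1),\quad(f_k,1),$$

respectively. Let $E_k$ be the convex hull of these points, and let $E=\mathrm{conv}(\bigcup_{k\in K}E_k)$.

**Proposition 2** *If $K=\emptyset$, then $\mathrm{xc}(X^G)=\mathcal O(P)$. Otherwise $\mathrm{xc}(X^G)\le\mathrm{xc}(E)+\mathcal O(P)$, and $\mathrm{xc}(E)=\mathcal O(PN)$.*

*Proof:* Let $E^0$ be the integral polytope $\{(y,y):0\le y\le1,\ \sum_iy^i\le\lfloor b/(1+\alpha)\rfloor\}$. We claim that

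$$\mathrm{conv}(X^G)=\{(x,y):\ 0\le x\le x'\text{ for some }(x',y)\in\mathrm{conv}(E^0\cup E)\}.$$

Multiplying a coordinate $x^i$ by a number in $[0,1]$ is a linear map of $X^G$ into itself. This gives "$\supseteq$".

For the other inclusion, take $(x,y)\in X^G$ with $k$ setups. If $k\notin K$, then $(y,y)\in E^0$. If $k\in K$, increase $x$ until (5) is tight. For fixed $y$, an extreme point of the set on which (5) is tight has at most one fractional coordinate, so it is represented by a $k$–assignment. This proves the claim.

Finally, $E_k$ is an affine image of a transportation polytope with $4P$ variables. The bounds follow from Balas' theorem. □

## 3 A Lower Bound

We first identify a matrix that needs many rectangles. We then find it among the slacks of a face of $\mathrm{conv}(X^G)$. Square brackets denote the indicator of a statement.

**Lemma 3** *Let $H\ge2$, and let $J$ be a nonempty finite set. Consider the matrix with rows $(r,T)$ and columns $(r',j)$, where $1\le r,r'\le H$, $T\subseteq J$, and $j\in J$, and with entries*

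$$(r'-r)^++[j\in T]\,(r-r').$$

*At least $(H-1)|J|$ rectangles are needed to cover its positive entries.*

*Proof:* An entry is positive exactly when $j\in T$ and $r'<r$, or $j\notin T$ and $r'>r$. Mark the entries with $j\in T$ and $r'=r-1$. There are $(H-1)|J|2^{|J|-1}$ of them.

Take a rectangle, and let $J'$ be the set of $j$ that occur in its columns. Suppose it contains a marked entry in row $(r,T)$ and column $(r-1,j)$. Every column $(r',j)$ of the rectangle then has $r'<r$, so $j$ determines $r$. Moreover, for each column $(r',j')$ of the rectangle, $j'\in T$ if and only if $r'<r$. So $r$ determines $T\cap J'$.

The rectangle therefore contains at most $|J'|2^{|J|-|J'|}\le2^{|J|-1}$ marked entries. □

**Lemma 4** *Let $H\ge2$ be an integer with $2H<A$. There are integers $1\le u\le P/A$ and $0\le w\le4P/A$, a number $\varepsilon\ne0$, and an arithmetic progression $k_1<\dots<k_H$ with difference $u$ among the first $2Hu$ elements of $K$, such that*

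1. *$f_k>0$ for $k_1\le k\le k_H$, and in this range $f_k<1/u$ exactly when $k\in\{k_1,\dots,k_H\}$;*
2. *$l_{k_{r+1}}=l_{k_r}-w$ and $f_{k_{r+1}}=f_{k_r}-\varepsilon$ for $r<H$.*

*Proof:* Let $u$ attain the maximum in (4). Let $w$ be a nearest integer to $u\alpha$, and put $\varepsilon=u\alpha-w$. Then $uA\le N\le P$ and $0<|\varepsilon|\le1/(uA)$. The integers $u$ and $w$ are coprime, since dividing by a common factor would increase both terms of the minimum in (4).

We also have $w\le2u\alpha$ and

$$\alpha(N-1)\le b-\alpha\min K<\min K\le P.$$

Since $N\ge2$, it follows that $wA\le2\alpha N\le4P$.

Write $b-\alpha k=\xi(k)-wk/u$, where $\xi(k)=b-\varepsilon k/u$. Split the first $2Hu\le N$ elements of $K$ into two blocks of $Hu$ consecutive integers. The function $\xi$ is strictly monotone, and it varies by less than $2H|\varepsilon|<1/u$ over the two blocks together. So on one of the blocks, $z/u<\xi(k)<(z+1)/u$ for a fixed integer $z$. On that block,

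$$f_k=\Big(\xi(k)-\frac zu\Big)+\frac{(z-wk)\bmod u}{u}.$$

The $H$ solutions of $wk\equiv z\pmod u$ in the block have the stated properties. □

**Theorem 5** *If $c\le(1-\eta)P(t+d)$ with $0<\eta<1$, then $\mathrm{xc}(X^G)\ge\eta^2PA/48$.*

*Proof:* Since $c>t$, the dimension of $\mathrm{conv}(X^G)$ is at least $P$, and so is its extension complexity. This settles the case $\eta A<48$.

Otherwise, apply Lemma 4 with $H=\lfloor\eta A/12\rfloor$, and note that $H-1\ge\eta A/24$. Put $m=u+w$. Require equality in (5), and impose the following equations on four disjoint sets of items:

* $x^i=y^i=1$ on $l_{k_H}$ items;
* $x^i=0$ and $y^i=1$ on $n_1(k_1)$ items;
* $x^i=y^i$ on a set $I'$ of $w(H-1)$ items;
* $x^i=0$ on a set $I$ of $m(H-1)$ items.

These equations define a face. The number of items used is

$$k_H-1+w(H-1)\le(1-\eta)P+(2u+w)H\le(1-\eta/2)P.$$

So the set $J$ of remaining items satisfies $|J|\ge\eta P/2$.

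Consider a point of $X^G$ on this face, with $k$ setups. Outside $J$, let $l$ items have $(x^i,y^i)=(1,1)$, and let $n'$ items have $(x^i,y^i)=(0,1)$. Then

$$l\le l_{k_1},\qquad n_1(k_1)\le n'\le n_1(k_H).$$

Suppose no item of $J$ is set up. Then $l=b-\alpha k$, so $f_k=0$. From $l\le l_{k_1}<b-\alpha k_1$ we get $k>k_1$. From $n_1(k)=n'-1$ we get $k<k_H$. This contradicts Lemma 4. Hence $\sum_{j\in J}y^j\ge1$ is valid for the face, and $\sum_{j\in J}y^j=1$ defines a smaller face $F$.

Now take a point of $X^G\cap F$, and let $j$ be the item of $J$ that is set up. If $x^j<1/u$, then $x^j=f_k$ and $n'=n_1(k)$. Thus $k_1\le k\le k_H$, and by Lemma 4 we have $k=k_r$ for some $r$. In that case $\sum_{i\in I}y^i=m(r-1)$.

If $\varepsilon>0$, put $\phi_r=f_{k_r}$ and $z^i=y^i$. If $\varepsilon<0$, put $\phi_r=f_{k_{H+1-r}}$ and $z^i=1-y^i$. In both cases $\phi_r=\phi_1-(r-1)|\varepsilon|$, and we have shown that

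$$x^j<1/u\quad\Longrightarrow\quad x^j=\phi_{r'}\ \text{ and }\ \sum_{i\in I}z^i=m(r'-1)\ \text{ for some }r'.\tag{6}$$

Choose sets $I_1\subset\dots\subset I_H=I$ with $|I_r|=m(r-1)$. We claim that, for every $r$ and every $T\subseteq J$,

$$\frac1m\sum_{i\in I\setminus I_r}z^i+\frac1{|\varepsilon|}\sum_{j\in T}(x^j-\phi_ry^j)\ge0\tag{7}$$

is valid for $F$. The second term is negative only if the item $j$ that is set up lies in $T$ and has $x^j<\phi_r$. By (6), this term then equals $r-r'$ for some $r'>r$, and the first term is at least $r'-r$. This proves the claim.

For every $r'$ and every $j\in J$, there is a point of $F$ in which $x^j=\phi_{r'}$ and $z$ is the incidence vector of $I_{r'}$. It is obtained by setting up $l_k-l_{k_H}$ items of $I'$, where $k$ is the member of the progression with $f_k=\phi_{r'}$. The slacks of (7) at these points form the matrix of Lemma 3. Therefore

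$$\mathrm{xc}(X^G)\ge(H-1)|J|\ge\eta^2PA/48.\qquad\square$$

## 4 Reformulations

The disjunctive formulation certifies a valid inequality by a separate transportation dual for each $k\in K$. We will divide $K$ into few sets, within each of which four duals are enough. The reason is that in each set, every $k$ but one can be certified with a margin. A short binary code distinguishes the exceptional $k$ from the others on a constant fraction of its bits, and the margin pays for the remaining bits.

In this section $K\neq\emptyset$ and $L=\log_2(N+2)$. We use the three distance theorem (Sós [1958]) in the following form: when the distinct values of $f_k$, $k\in K$, are listed in increasing order, the differences between neighbors take at most three values.

For a closed interval $R$ of length $|R|\ge0$, let $R^+$ be the interval obtained by extending $R$ by $4|R|$ at each end.

**Definition 1** *A set $C\subseteq K$ is* sparse *if there are a closed interval $R$ and a positive integer $D$ such that*

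*(a) $f_k\in R$ for all $k\in C$;*

*(b) $\alpha D\ge1$, and distinct elements of $C$ differ by at least $68D$;*

*(c) any $D$ consecutive integers include some $k$ with $f_k\le\min R^+$ and some $k$ with $f_k\ge\max R^+$.*

**Lemma 6** *$K$ can be partitioned into $\mathcal O(AL)$ sets, each of which is sparse or a singleton.*

*Proof:* For $\rho=\frac14,\frac18,\dots$, cut each of $[\rho,2\rho]$ and $[1-2\rho,1-\rho]$ into eight closed pieces of length $\rho/8$. Together with $\{0\}$, these pieces cover $[0,1)$. Assign each $k\in K$ to a piece that contains $f_k$.

Only $\mathcal O(L)$ pieces are used. Indeed, a positive $f_k$ is a sum of at most $N$ terms, each equal to the least value of $f$ on $K$ or to one of the three differences. So it lies in $[z,Nz]$, where $z>0$ is one of these four numbers. The same argument applies to $1-f_k$.

Let $C$ be the set assigned to a piece $R$, and assume $|C|\ge2$. We show that either $|C|\le4A$, or $R$ and $D$ can be chosen so that (a) and (c) hold, $\alpha D\ge1$, and any $D$ consecutive integers contain at most $8A$ elements of $C$. In the first case, split $C$ into singletons. In the second, list $C$ in increasing order and deal its elements cyclically into $\lceil544A\rceil$ sets, each of which is sparse.

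Suppose first that $f$ is constant on $C$. Then $\alpha$ is rational. Let $D$ be its reduced denominator, and replace $R$ by the single value of $f$ on $C$. Any $D$ consecutive integers attain this value exactly once, and $\alpha D$ is a positive integer, as required.

Now suppose that $f$ is not constant on $C$. Here $|R|=\rho/8$ and $R^+\subseteq[\rho/2,1-\rho/2]$. View the $f_k$ as points of the circle $\mathbb R/\mathbb Z$. The points given by $M$ consecutive integers form the same configuration, up to rotation, wherever these integers start. Call $M$ *dense* if the configuration meets every open arc of length $\rho/2$. Let $M$ be the largest integer at most $N$ that is not dense. Then $M\ge2$.

The $M$ points are distinct. Otherwise they would form a complete, equally spaced orbit with spacing at least $\rho/2$, and $R$ could not contain two values of $f$.

Let $\varepsilon=\|u\alpha\|$, with $1\le u<M$, be the least distance between two of the points. Then $0<\varepsilon\le1/M<1/u$. By minimality, a nearest integer $w$ to $u\alpha$ is coprime to $u$. For $0\le j<u$, the numbers $j\alpha$ differ from $jw/u$ by less than $1/u$, all in the same direction. Hence the points given by any $u$ consecutive integers lie one in each of $u$ half–open arcs of length $1/u$ that partition the circle.

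Since $M$ is not dense, this implies $\rho/2\le2/u$. Thus $|R|\le1/(2u)$, and $R$ meets at most two arcs of any such partition. The number of elements of $C$ among $M$ consecutive integers is therefore at most

$$\min\Big\{2\Big\lceil\frac Mu\Big\rceil,\ 1+\frac{|R|}{\varepsilon}\Big\}\le4\min\Big\{\frac Nu,\ \frac1{u\varepsilon}\Big\}\le4A.$$

If $M=N$, then $|C|\le4A$. Otherwise $M+1$ is dense, and we take $D=2M$. Density gives (c). It also gives $\alpha M\ge1-\rho/2$, because the $M+1$ points lie on an arc of length $\alpha M$. Hence $\alpha D\ge1$. Finally, any $D$ consecutive integers contain at most $8A$ elements of $C$. □

The next lemma provides the binary code. The code also lets us recover $f_k$ by averaging.

**Lemma 7** *Let $C\subseteq K$ be nonempty, and let $R$ be a closed interval with $f_k\in R$ for all $k\in C$. There are $\mathcal O(L)$ functions $\beta_\tau:C\to\{0,1\}$, weights $\omega_\tau>0$ with sum 1, and numbers $0\le\Delta_\tau\le4|R|$, such that for all $k,v\in C$,*

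$$f_k-f_v=\sum_\tau\omega_\tau\Delta_\tau\big(\beta_\tau(k)-\beta_\tau(v)\big),\tag{8}$$

$$\sum_\tau\omega_\tau\,[\beta_\tau(k)\ne\beta_\tau(v)]\ge\tfrac18\quad\text{if }k\ne v.\tag{9}$$

*Proof:* List the distinct values of $f$ on $K$ that lie in $R$. Let the differences between neighbors be $\varepsilon_j$, with at most three indices $j$, and let $\varepsilon_j$ occur $Z_j<N$ times. Then $\sum_j\varepsilon_jZ_j\le|R|$. For $k\in C$, the number $f_k$ is the first value in the list plus $\sum_j\varepsilon_jz_j(k)$, for integers $0\le z_j(k)\le Z_j$.

Expanding the $z_j(k)$ in binary writes $f_k$ as a constant plus $\sum_\tau\lambda_\tau\beta_\tau(k)$. There are $\mathcal O(L)$ terms, with $\lambda_\tau>0$ and $\lambda:=\sum_\tau\lambda_\tau\le2|R|$. Give these bits $\omega_\tau=\lambda_\tau/(2\lambda)$ and $\Delta_\tau=2\lambda$. If there are no such bits, use instead one constant bit with weight $1/2$ and $\Delta_\tau=0$. This gives (8).

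For the other half of the weight, label the elements of $C$ by binary words of length $\ell=\mathcal O(L)$, any two of which differ in at least $\ell/4$ places. Such words exist, since two random words fail this condition with probability at most $\exp(-\ell/8)$. Give each of the $\ell$ bits weight $1/(2\ell)$ and $\Delta_\tau=0$. This gives (9). □

We next show that the better of two dual bounds can be used at a cost of only a logarithmic factor. For a cost table $g^i(e)$, $e=0,\dots,3$, call $(\theta,\pi)$ *dual feasible* if $\theta^i+\pi_e\le g^i(e)$ for all $i$ and $e$. Let $\nu(\sigma)\in\mathbb Z^4$ count the items of $\sigma$ in each state.

**Lemma 8** *There is a family $\mathcal F$ of $\mathcal O(P\log P)$ nonnegative functions on assignments, depending only on $P$, with the following property. For every cost table $g$ and any two dual feasible pairs $(\theta,\pi)$ and $(\bar\theta,\bar\pi)$, we can write*

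$$\sum_ig^i(\sigma^i)=F(\sigma)+W(\nu(\sigma))\quad\text{for all }\sigma,$$

*where $F\in\mathrm{cone}(\mathcal F)$ and $W(\nu)\ge\max\{\sum_i\theta^i+\pi\cdot\nu,\ \sum_i\bar\theta^i+\bar\pi\cdot\nu\}$.*

*Proof:* Fix a sorting network on $P$ inputs with $\mathcal O(P\log P)$ comparators (Ajtai, Komlós, and Szemerédi [1983]). Run the incidence vectors of two sets $Q$ and $S$ through it. Their inner product starts at $|Q\cap S|$ and ends at $\min\{|Q|,|S|\}$. A comparator increases it by one if it receives $(0,1)$ from one vector and $(1,0)$ from the other, and otherwise leaves it unchanged. Hence the number of comparators that receive opposite patterns is

$$\mu(Q,S):=\min\{|Q\setminus S|,\ |S\setminus Q|\}.$$

For $U\subseteq\{0,1,2,3\}$, let $Q_U=\{i:\sigma^i\in U\}$. For each $U$, each comparator, and each of the patterns $(0,1)$ and $(1,0)$, put into $\mathcal F$ the indicator that the comparator receives this pattern on input $Q_U$. Also put in the $4P$ indicators $[\sigma^i=e]$. Then $\mu(Q_U,S)\in\mathrm{cone}(\mathcal F)$ for all fixed $U$ and $S$.

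Let $r^i(e)=g^i(e)-\theta^i-\pi_e\ge0$, and define $\bar r^i(e)$ in the same way. Put $\chi_e=\bar\pi_e-\pi_e$ and $\zeta^i=\theta^i-\bar\theta^i$, so that $r^i(e)-\bar r^i(e)=\chi_e-\zeta^i$. For real $z$, let

$$Q(z)=\{i:\chi_{\sigma^i}>z\},\qquad S(z)=\{i:\zeta^i>z\}.$$

With $F_0(\sigma)=\sum_i\min\{r^i(\sigma^i),\bar r^i(\sigma^i)\}$, we have

$$\sum_ir^i(\sigma^i)=F_0(\sigma)+\int|Q(z)\setminus S(z)|\,dz,\qquad
\sum_i\bar r^i(\sigma^i)=F_0(\sigma)+\int|S(z)\setminus Q(z)|\,dz.$$

Set $F=F_0+\int\mu(Q(z),S(z))\,dz$. Each $Q(z)$ is one of the sets $Q_U$, the set $S(z)$ does not depend on $\sigma$, and the integral is a finite sum. So $F\in\mathrm{cone}(\mathcal F)$.

Since $F$ is at most each of the two sums of reduced costs, $\sum_ig^i(\sigma^i)-F(\sigma)$ is at least each of the two dual values. This difference equals

$$\sum_i\theta^i+\pi\cdot\nu(\sigma)+\int(|Q(z)|-|S(z)|)^+\,dz,$$

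which depends only on $\nu(\sigma)$. □

Now fix an affine function $\Phi(x,y)$ that is nonnegative on $E$. We first normalize it.

The constraints $0\le x^i\le y^i\le1$ define a triangle whose vertices are the states $0,1,2$. Its barycentric coordinates are $(z^i_0,z^i_1,z^i_2)=(1-y^i,\ y^i-x^i,\ x^i)$. Let $(\hat x,\hat y)$, with coordinates $\hat z$, minimize $\Phi$ over the product of these triangles subject to equality in (5). Adding a multiple of that equation to $\Phi$ does not change $\Phi$ on $E$. By LP duality, we may therefore assume that $(\hat x,\hat y)$ minimizes $\Phi$ over the whole product. Then we can write

$$\Phi=\sum_i\sum_{e=0}^2g^i(e)z^i_e-\gamma,\qquad\text{where }\min_{0\le e\le2}g^i(e)=0\ \text{ and }\ g^i(e)\hat z^i_e=0.$$

Let $\hat n_e=\sum_i\hat z^i_e$ and $\kappa=\sum_i\hat y^i$. Then $b/(1+\alpha)\le\kappa\le\min\{P,b/\alpha\}$, and

$$n_0(k)-\hat n_0=-(k-\kappa),\qquad n_2(k)-\hat n_2=-\alpha(k-\kappa)-f_k.\tag{10}$$

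For any real $\phi$, extend $g$ to a table $g_\phi$ by setting $g^i_\phi(3)=(1-\phi)g^i(1)+\phi g^i(2)$. Write $g_\phi(\sigma)$ for the total cost of $\sigma$, which is affine in $\phi$. At a $k$–assignment $\sigma$, the value of $\Phi$ is $g_{f_k}(\sigma)-\gamma$.

For $\pi=(\pi_0,\pi_1,\pi_2)$, define

$$\theta^i(\pi)=\min_{0\le e\le2}\big(g^i(e)-\pi_e\big),\qquad\psi_\pi(\phi)=\min_i\big(g^i_\phi(3)-\theta^i(\pi)\big),$$

$$B_\pi(k,\phi)=\sum_i\theta^i(\pi)+\pi\cdot n(k)+\psi_\pi(\phi).$$

With $\pi_3=\psi_\pi(\phi)$, the pair $(\theta(\pi),\pi)$ is dual feasible for $g_\phi$, and its value on $k$–assignments is $B_\pi(k,\phi)$. Adding a common constant to $\pi_0,\pi_1,\pi_2$ does not change $B_\pi$.

**Lemma 9** *For $k\in K$, the maximum of $B_\pi(k,f_k)$ over $\pi$ is attained and is at least $\gamma$. Let $\pi$ be a maximizer, and let $U$ be a nonempty proper subset of $\{0,1,2\}$ such that $\pi_e>\pi_{e'}$ whenever $e\in U$ and $e'\notin U$. Then*

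$$\sum_{e\in U}\big(\hat n_e-n_e(k)\big)\le1.\tag{11}$$

*Proof:* The least value of $g_{f_k}$ over $k$–assignments is at least $\gamma$. It is the value of a transportation problem. Let $(\theta,\pi)$ be an optimal dual solution of that problem. Then $\theta^i(\pi)\ge\theta^i$ for all $i$. If item $j$ attains $\psi_\pi(f_k)$, then

$$B_\pi(k,f_k)=\sum_{i\ne j}\theta^i(\pi)+\pi\cdot n(k)+g^j_{f_k}(3)\ \ge\ \sum_i\theta^i+\pi\cdot n(k)+\pi_3.$$

Together with weak duality, this proves the first statement.

For the second, decrease $\pi_e$ by a small $\epsilon>0$ for all $e\in U$. Each $\theta^i(\pi)$ increases by between 0 and $\epsilon$, so $\psi_\pi$ decreases by at most $\epsilon$. If item $i$ has a state of cost zero in $U$, then the minimum defining $\theta^i(\pi)$ is attained only in $U$, and it increases by exactly $\epsilon$. There are at least $\sum_{e\in U}\hat n_e$ such items. So $B_\pi(k,f_k)$ increases by at least $\epsilon\big(\sum_{e\in U}(\hat n_e-n_e(k))-1\big)$, which cannot be positive. □

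The next lemma supplies the margin. It uses the nonnegativity of $\Phi$ at values of $k$ that need not belong to the sparse set.

**Lemma 10** *Let $R$ and $D$ be as in Definition 1, and let $\Gamma=\big(\gamma-\min_{\phi\in R^+}\psi_0(\phi)\big)^+$. There are vectors $\pi^+$ and $\pi^-$ such that, for all $k\in K$ and $\phi\in R^+$,*

$$B_0(k,\phi)\ge\gamma-\Gamma,\tag{12}$$

$$\max\{B_{\pi^+}(k,\phi),\,B_{\pi^-}(k,\phi)\}\ge\gamma+7\Gamma\quad\text{if }|k-\kappa|\ge34D.\tag{13}$$

*Proof:* We have $B_0(k,\phi)=\psi_0(\phi)$, which gives (12). If $\Gamma=0$, take $\pi^+=\pi^-=0$.

Assume $\Gamma>0$. We construct one vector for each side of $\kappa$. Fix a side on which $K$ has an element at distance at least $34D$ from $\kappa$; for a side without such an element, any vector will do. The $D$ integers $k$ on this side with $D<|k-\kappa|\le2D$ all belong to $K$. Since $\psi_0$ is concave, condition (c) shows that one of them, $k^\circ$, satisfies

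$$\psi_0(f_{k^\circ})\le\gamma-\Gamma.$$

Let $\pi$ maximize $B_\pi(k^\circ,f_{k^\circ})$, normalized so that $\pi_1=0$. We determine the signs of $\pi_0$ and $\pi_2$.

If $k^\circ>\kappa$, both differences in (10) are less than $-1$ at $k^\circ$. A nonempty set $U=\{e:\pi_e>0\}$ would violate (11). Hence $\pi_0,\pi_2\le0$.

If $k^\circ<\kappa$, both differences in (10) are positive at $k^\circ$. The entries of $\hat n$ sum to $P$ and those of $n(k^\circ)$ sum to $P-1$, so (11) is equivalent to $\sum_{e\notin U}(n_e(k^\circ)-\hat n_e)\le0$. Thus $U=\{e:\pi_e\ge0\}$ cannot be a proper subset. Hence $\pi_0,\pi_2\ge0$.

Put

$$\Lambda=D(|\pi_0|+\alpha|\pi_2|),\qquad\Theta=\sum_i\theta^i(\pi)+\pi\cdot\hat n.$$

Then $\Theta=\sum_{i,e}\hat z^i_e(\theta^i(\pi)+\pi_e)\le\sum_{i,e}\hat z^i_eg^i(e)=0$. Since $D\ge1$ and $\alpha D\ge1$, we have $|\pi_e|\le\Lambda$ for $e=0,1,2$. It follows that $|\theta^i(\pi)|\le\Lambda$, and hence $|\psi_\pi(\phi)-\psi_0(\phi)|\le\Lambda$ for every $\phi$.

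By (10) and the signs of $\pi$, every $k$ on the chosen side satisfies $\pi\cdot(n(k)-\hat n)=\Lambda|k-\kappa|/D-\pi_2f_k$. Therefore

$$\Big|B_\pi(k,\phi)-\Theta-\frac{\Lambda|k-\kappa|}{D}-\psi_0(\phi)\Big|\le2\Lambda.\tag{14}$$

At $(k^\circ,f_{k^\circ})$, Lemma 9 and (14) give $\gamma\le\Theta+4\Lambda+\gamma-\Gamma$. So $\Theta+4\Lambda\ge\Gamma$, and in particular $\Lambda\ge\Gamma/4$. For $k$ on the chosen side with $|k-\kappa|\ge34D$, and for $\phi\in R^+$, (14) now gives

$$B_\pi(k,\phi)\ge\Theta+32\Lambda+\gamma-\Gamma\ge\gamma+28\Lambda\ge\gamma+7\Gamma.\qquad\square$$

**Proposition 11** *Let $C\subseteq K$ be a nonempty sparse set or a singleton. There is a family of $\mathcal O(|C|+LP\log P)$ nonnegative functions on the $k$–assignments, $k\in C$, whose conic hull contains the restriction of every affine function $\Phi$ that is nonnegative on $E$.*

*Proof:* If $C=\{k\}$, take the indicators $[\sigma^i=e]$ and the constant 1. By Lemma 9, $\Phi$ is a sum of nonnegative reduced costs and a nonnegative constant.

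Let $C$ be sparse, and take the bits of Lemma 7. Our family consists of the following functions of a $k$–assignment $\sigma$:

$$[k=k']\quad(k'\in C),\qquad[\beta_\tau(k)=j]\,F(\sigma)\quad(\text{all }\tau,\ j\in\{0,1\},\ F\in\mathcal F).\tag{15}$$

It has the stated size and does not depend on $\Phi$.

Given $\Phi$, normalize it as above. By condition (b), at most one element of $C$ is at distance less than $34D$ from $\kappa$. Let $v$ be that element, or any element of $C$ if there is none. Let $\pi^v$ be a maximizer for $v$ in Lemma 9.

For each $\tau$ and each $j\in\{0,1\}$, put

$$\phi_{\tau j}=f_v+\Delta_\tau\big(j-\beta_\tau(v)\big)\in R^+.$$

Apply Lemma 8 to the table $g_{\phi_{\tau j}}$ with the following duals:

* those defined by $0$ and $\pi^v$, if $j=\beta_\tau(v)$;
* those defined by $\pi^+$ and $\pi^-$, if $j\ne\beta_\tau(v)$.

On $k$–assignments, this gives $g_{\phi_{\tau j}}(\sigma)=F_{\tau j}(\sigma)+W_{\tau j}(k)$ with $F_{\tau j}\in\mathrm{cone}(\mathcal F)$. By (8), $f_k=\sum_\tau\omega_\tau\phi_{\tau,\beta_\tau(k)}$. Since $g_\phi(\sigma)$ is affine in $\phi$, the value of $\Phi$ at a $k$–assignment $\sigma$ with $k\in C$ is

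$$\sum_{\tau,j}\omega_\tau\,[\beta_\tau(k)=j]\,F_{\tau j}(\sigma)+\Big(\sum_\tau\omega_\tau W_{\tau,\beta_\tau(k)}(k)-\gamma\Big).\tag{16}$$

The first sum lies in the cone of (15). The term in parentheses depends only on $k$, so it suffices to show that it is nonnegative.

If $k=v$, each $W_{\tau,\beta_\tau(v)}(v)$ is at least $B_{\pi^v}(v,f_v)\ge\gamma$.

If $k\ne v$, then $|k-\kappa|\ge34D$. For bits on which $k$ and $v$ agree, (12) gives $W_{\tau,\beta_\tau(k)}(k)\ge\gamma-\Gamma$. For the other bits, (13) gives $W_{\tau,\beta_\tau(k)}(k)\ge\gamma+7\Gamma$. By (9), the term in parentheses is at least $-\frac78\Gamma+\frac18\cdot7\Gamma=0$. □

**Theorem 12** *For all $P\ge2$, $d>0$, and $c>t>0$,*

$$\mathrm{xc}(X^G)=\mathcal O\big(PA\log P\,\log^2(N+2)\big)=\mathcal O(PA\log^3P),$$

*with an absolute implied constant.*

*Proof:* By Proposition 2, we may assume $K\ne\emptyset$, and it suffices to bound $\mathrm{xc}(E)$. Partition $K$ as in Lemma 6. Take the family of Proposition 11 for each part, and extend its members by zero to the other parts. In total there are $\mathcal O(N+AL^2P\log P)$ functions, and $N\le P$.

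Choose one representing assignment for each extreme point of $E$. On these points, the functions generate every affine function that is nonnegative on $E$. Yannakakis' theorem completes the proof. □

## 5 Dependence on the Data

We first justify the description of $A$ by continued fractions. Let $\alpha=[a_0;a_1,a_2,\dots]$, using the shorter expansion if $\alpha$ is rational. Let $w_j/u_j$, $j\ge0$, be the convergents.

**Proposition 13** *Let $A'$ be the largest of 1 and the numbers $\min\{a_{j+1},N/u_j\}$. Then $A'\le A\le A'+2$.*

*Proof:* We use two classical facts (see Khinchin [1964]). First, whenever $a_{j+1}$ exists,

$$a_{j+1}\le\frac1{u_j|u_j\alpha-w_j|}\le a_{j+1}+2.$$

Second, a reduced fraction $w/u$ with $|\alpha-w/u|<1/(2u^2)$ is a convergent.

The first fact gives $A\ge A'$. If $A>2$, let $u$ attain (4), and let $w$ be the nearest integer to $u\alpha$. As in Lemma 4, $w/u$ is reduced. By the second fact it is a convergent, and it differs from $\alpha$. The first fact then gives $A\le A'+2$. □

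**Corollary 14** *If all the partial quotients $a_1,a_2,\dots$ of $t/d$ are at most $\bar a$, where $\bar a\ge1$, then $\mathrm{xc}(X^G)=\mathcal O(\bar aP\log^3P)$ for every $c>t$.*

This applies with $\bar a=2$ to consecutive Fibonacci numbers of any magnitude. Most integer data behave almost as well.

**Corollary 15** *Fix $P$, a positive integer $d$, and $0<\epsilon<1$. Outside a set of at most $\epsilon d$ residue classes modulo $d$, every positive integer $t$ satisfies $\mathrm{xc}(X^G)=\mathcal O(\epsilon^{-1}P\log^4P)$ for every $c>t$.*

*Proof:* Put $\bar a=2(1+\ln P)/\epsilon$. If $A>\bar a$ for some $c$, then $0<\|ut/d\|<1/(u\bar a)$ for some $u\le P$.

Fix $u$. As $t$ runs through the residues modulo $d$, the product $ut$ takes each multiple of $\gcd(u,d)$ exactly $\gcd(u,d)$ times. So at most $2d/(u\bar a)$ residues satisfy the condition. Summing over $u\le P$ gives at most $\epsilon d$ residues. For all others, Theorem 12 applies with $A\le\bar a$. □

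**Corollary 16** *Let $d$ be an integer with $2\le d\le P$, let $t=d+1$, and let $c=P(t+d)/2$. Then $\mathrm{xc}(X^G)$ is $\Omega(Pd)$ and $\mathcal O(Pd\log^3P)$. For $d=P$ it is $\Theta(P^2)$.*

*Proof:* The set $K$ contains all integers in $(P/2,\,5P/6]$, so $N\ge P/3-1$. Taking $u=1$ in (4) gives $A\ge\min\{N,d\}$. Every nonzero $\|u\alpha\|$ is at least $1/d$, so $1\le A\le d$. Thus $A=\Theta(d)$. Now apply Theorem 5 with $\eta=1/2$, Theorem 12, and Proposition 2. □

Choosing $d=\lceil P^\vartheta\rceil$ with $0<\vartheta\le1$ gives extension complexity $P^{1+\vartheta+o(1)}$. By Proposition 1, all these bounds also hold for the smallest LP that solves PIC for $p,h\ge0$ and arbitrary $q$.

## 6 Conclusions and Future Directions

We have shown that the factor $N$ in the size of the disjunctive formulation of Goemans' model can be replaced by $A$, at a cost of three logarithmic factors. When capacity is at most a fixed fraction, less than one, of the total requirement, the factor $A$ cannot be avoided. For these instances, the size of the best linear reformulation is therefore governed by how well $t/d$ can be approximated by other fractions.

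Three questions remain open.

1. The two bounds differ by a factor $\mathcal O(\log^3P)$ for fixed $\eta$, and the lower bound weakens as $c$ approaches $P(t+d)$. We do not know the exact order in either respect.
2. Theorem 12 concerns size only, and its constants are large. A version suitable for computation would be useful for problems that contain $X^G$ as a substructure.
3. We have not listed the facets of $\mathrm{conv}(X^G)$ in the original variables. The decomposition (16), which certifies any valid inequality on a sparse set with four dual vectors, may be a starting point for such a list.
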